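# Constant-Factor Unbalanced Optimal Transport in Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree embeddings make optimal transport cheap, but they lose a logarithmic factor. This study shows that the loss can be reduced to a constant with no geometric assumption on the ground metric. The results hold for the 1-Wasserstein distance and for every generalized Kantorovich Rubinstein distance with a symmetric Lipschitz penalty. Fix any $\gamma>0$. First, given only a distance oracle, we estimate the distance between two $n$-point measures in $O(n^{1+\gamma})$ time, within a constant factor and an inverse-polylogarithmic additive error. Known lower bounds show that nearly quadratic time is needed if either kind of error is forbidden. Second, two parties who each hold one measure can estimate the distance within a constant factor, with no additive error, by exchanging $O(n^{\gamma})$ bits. This holds in every metric space of quasi-polynomial size and spread, and in high-dimensional Euclidean space. Both results rest on a local primal-dual algorithm that uses only $n^\gamma$ conditional samples.

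## 1 Introduction

Optimal transport (OT) compares two measures by the cost of moving one onto the other. Its unbalanced variants also allow mass to be created and destroyed at a price. Sato, Yamada, and Kashima [28] unified many of these variants as the generalized Kantorovich Rubinstein (GKR) distance. They showed that exact computation in high-dimensional Euclidean space needs essentially quadratic time under the strong exponential time hypothesis, whereas quasi-linear time suffices on a tree. They therefore proposed to replace the ground space by a random tree.

This replacement is also the standard way to compare measures stored on different machines, because OT on a tree is an $\ell_1$ distance and has short sketches. Its drawback is a logarithmic distortion, which no embedding into $\ell_1$ avoids [16, 25]. It is natural to ask whether this factor is the price of efficiency or only the price of trees.

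Constant factors have been obtained by exploiting geometry: low dimension for communication, and nearest neighbor search for running time. A general metric offers neither. Even finding one close pair can take $\Omega(n^2)$ distance evaluations, so a sparse graph that approximates the metric cannot be built quickly.

We show that the triangle inequality alone is enough. Our algorithm simulates an iterative solver around a few random points. The solver starts from the random partitions that underlie tree embeddings, and their logarithmic distortion turns into a bound on the number of iterations in which a constraint is violated. Averaging over almost logarithmically many iterations leaves a constant.

This paper makes three contributions. **Local algorithm:** We estimate unbalanced OT in any metric from $n^\gamma$ conditional samples (Theorem 3). **Running time:** We obtain a constant-factor estimate with a small additive error in $O(n^{1+\gamma})$ time (Theorem 1). **Communication:** We obtain a purely multiplicative constant-factor estimate with $O(n^\gamma)$ bits (Theorem 2).

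## 2 Related Work

Tree approximations of OT go back to Charikar [12] and Indyk and Thaper [21]. On an $n$-point metric they lose a factor $O(\log n)$ [15]. In Euclidean space, spanners give a factor $K$ in time about $n^{1+O(1/K^2)}$ [18], and a factor $1+\varepsilon$ is possible in subquadratic time [4, 9]. Andoni et al. [3] extend the spanner approach to metrics that have a nearest neighbor data structure.

For a general metric given by an oracle, Bădoiu et al. [6] proved that a purely multiplicative estimate needs $\Omega(n^2)$ queries when the spread is unbounded. For probability measures on a space of diameter one, Beretta and Rubinstein [10] achieve additive error $\varepsilon$ in time $n^{2-\Omega_\varepsilon(1)}$. Azarmehr et al. [5] showed that the exponent must tend to two as $\varepsilon\to0$. Theorem 1 allows both kinds of error, and the exponent drops to $1+\gamma$.

For communication, Andoni et al. [1] obtain a constant factor on the planar grid with sketches of arbitrarily small polynomial size. Li [26] treats doubling metrics, with a factor that grows with the dimension. To our knowledge, the factors previously available with $n^\gamma$ bits in high dimensions or general metrics grow polylogarithmically [2, 12, 13].

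We use several known ideas. The partitions are those of Calinescu, Karloff, and Rabani [11], analyzed by volume growth as in [15, 27]. Reweighting violated constraints is due to Clarkson [14], and our potentials follow online gradient ascent [30]. Improving a crude transport solver by iteration appears in [9, 29]. Local simulation with early stopping was used for matchings by Kapralov et al. [24]. Sampling subproblems according to a tree estimate is due to Indyk [20].

**Limitations:** The constants are large, and we report no experiments. We estimate the distance and do not output a coupling. Theorem 2 bounds communication only, and its local computation is not polynomial time. Asymmetric penalties and the Wasserstein-Fisher-Rao distance are not covered.

## 3 Background

**Notations.** Let $(\mathcal X,d)$ be a finite metric space, and let $\mathrm{Ball}(x,s)$ be a closed ball. For $b,f\in\mathbb R^{\mathcal X}$ and $C\subseteq\mathcal X$, we write $\langle b,f\rangle=\sum_xb(x)f(x)$, $b(C)=\sum_{x\in C}b(x)$, and $b|_C$ for the restriction of $b$. We put $L=\ln n$ and write polylog for $L^{O(1)}$. Implicit constants may depend on the fixed parameters $\gamma$ and $c$, and $n$ is assumed to be large in terms of them. Running times count arithmetic operations, random draws, and distance evaluations.

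**Optimal transport.** Define
$$W(b)=\sup_{\mathrm{Lip}(f)\le1}\langle b,f\rangle,\qquad \mathrm{KR}_r(b)=\max_{\mathrm{Lip}(f)\le1,\ |f|\le r}\langle b,f\rangle .$$
Thus $W(\mu-\nu)$ is the 1-Wasserstein distance, and $W(b)=\infty$ unless $b(\mathcal X)=0$. The function $\mathrm{KR}_r$ is a norm. We have $\mathrm{KR}_r\le W$, and $\mathrm{KR}_r\le\mathrm{KR}_{ar}\le a\,\mathrm{KR}_r$ for $a\ge1$.

**The GKR distance.** Let the creation and destruction costs both equal $\lambda\colon\mathcal X\to\mathbb R_{\ge0}$. As in [28], we assume that $\lambda$ is 1-Lipschitz. Then
$$\mathrm{GKR}(\mu,\nu)=\min_{\pi}\ \sum_{x,y}\pi(x,y)d(x,y)+\langle\mu-\pi_1,\lambda\rangle+\langle\nu-\pi_2,\lambda\rangle, \tag{1}$$
where $\pi\ge0$ has marginals $\pi_1\le\mu$ and $\pi_2\le\nu$. By duality, this is the maximum of $\langle\mu-\nu,f\rangle$ over 1-Lipschitz $f$ with $|f|\le\lambda$. Hence $\lambda\equiv r$ gives $\mathrm{KR}_r(\mu-\nu)$. For equal total masses and $r$ at least the radius of $\mathcal X$, it gives $W(\mu-\nu)$.

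Conversely, add a virtual point $\star$ [17] and put
$$\hat d(x,y)=\min\{d(x,y),\lambda(x)+\lambda(y)\},\qquad \hat d(x,\star)=\lambda(x),\qquad \hat b=b-b(\mathcal X)\delta_\star, \tag{2}$$
identifying points at distance zero. For $b=\mu-\nu$, the dual formula gives $\mathrm{GKR}(\mu,\nu)=W(\hat b)$ in the metric $\hat d$.

## 4 Constant-Factor Estimation of the GKR Distance

All proofs are deferred to the appendices. The first result reads only a small part of the distance matrix.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $c\ge1$. There are a constant $K$ and a randomized algorithm with the following property. Given a distance oracle for any $n$-point metric, a 1-Lipschitz penalty $\lambda$, and measures $\mu,\nu$, it runs in $O(n^{1+\gamma})$ time and, with probability at least $1-1/n$, outputs $Z$ with*
$$\mathrm{GKR}(\mu,\nu)\le Z\le K\cdot\mathrm{GKR}(\mu,\nu)+\frac{\lambda_{\max}\|\mu-\nu\|_1}{\ln^cn}.$$

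Suppose that all penalties and all nonzero distances are at least $\lambda_{\max}/\ln^cn$. Testing with a multiple of $\mathrm{sign}(\mu-\nu)$ shows that the additive term is then at most $2\,\mathrm{GKR}(\mu,\nu)$. In particular, the guarantee for OT is purely multiplicative on every metric of polylogarithmic spread.

The second result has no additive term and allows a much larger spread. The metric, the penalty, and the random bits are public.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $c\ge1$, and let $\Delta=\exp(\ln^cn)$. There is a constant $K$ with the following property. Let $|\mathcal X|\le\Delta$, and let all nonzero distances and penalties lie in $[1,\Delta]$. Alice holds $\mu$ and Bob holds $\nu$, each with at most $n$ support points and integer masses at most $\Delta$. By exchanging $O(n^\gamma)$ bits, they can compute $Z$ such that, with probability at least $1-1/n$,*
$$\mathrm{GKR}(\mu,\nu)\le Z\le K\cdot\mathrm{GKR}(\mu,\nu).$$

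Theorem 2 covers polynomial-size grids of polylogarithmic dimension under every $\ell_p$ norm. For OT and constant penalties it also covers Euclidean grids of polynomial dimension: apply a public Johnson–Lindenstrauss map [8] to $O(\log n)$ dimensions and round. Letting $\gamma\to0$ slowly, any factor $K(n)\to\infty$ is attainable with $n^{o(1)}$ bits.

Both theorems follow from one statement about oracles. Let $m$ be a probability measure on $\mathcal X$ with at most $n$ atoms. A *conditional sample* is a draw from $m$ conditioned on a set that we specify. A *charge oracle* $\xi$ returns, for a given $x$, a fresh random value $\xi(x)\in\{-1,0,1\}$ whose law depends only on $x$. Its *signed measure* and its *activity* are
$$b_\xi(x)=m(x)\,\mathbb E\,\xi(x),\qquad \alpha_\xi=\sum_xm(x)\,\mathbb E|\xi(x)|.$$

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $c\ge1$. There are a constant $K$ and an algorithm that, given $r>0$, outputs with probability at least $1-1/n$ a number $Z$ with*
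$$\mathrm{KR}_r(b_\xi)\le Z\le K\cdot\mathrm{KR}_r(b_\xi)+r/L^c .$$
*It uses at most $n^\gamma$ operations, charge queries, and conditional samples. Each conditioning set is a ball from which at most $n^\gamma$ balls have been removed.*

## 5 A Local Algorithm for the GKR Distance

**Summary.** We regard units of mass as particles, each with a potential. A particle moves its potential in the direction of its charge, and neighbors whose Lipschitz constraints it violates pull it back. The difficulty is that the right partner may be hidden among polynomially many other neighbors. We therefore multiply the weight of a pair whenever it is violated, so that a pair that keeps being violated is eventually sampled. The recursion stays small because most sampled neighbors are dropped early.

**Notations for algorithm description.** We first treat $\mathrm{KR}_1$ with a moderate additive error. For a fixed $\gamma_0\in(0,1)$, set
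$$B=\lceil L^{1/12}\rceil,\quad \varepsilon=1/B,\quad H=\lceil L^2\rceil,\quad M=\lceil n^{\gamma_0}\rceil,\quad T=\Big\lfloor\frac{\gamma_0L}{4\ln L}\Big\rfloor,\quad \eta=\frac1{B^4\sqrt T},\quad A=9B^4 .$$
Note that $B^{10}=o(T)$ and $T\ln B=\Omega(L)$. Let $V(x,s)=m(\mathrm{Ball}(x,s))$, and let $\Theta$ be the set of powers of two in $[\varepsilon,1]$.

**Random neighbors.** Draw a scale $\theta\in\Theta$ and a radius $s\in[\theta,2\theta]$ uniformly. Draw centers $u_1,u_2,\dots$ independently from $m$, and call all these data $\mathcal P$. The cells
$$C_i=\mathrm{Ball}(u_i,s)\setminus\bigcup_{j<i}\mathrm{Ball}(u_j,s)$$
are disjoint and almost surely cover the support of $m$. Call $C_i$ *simple* if fewer than $M$ of $u_1,\dots,u_{i-1}$ lie in $\mathrm{Ball}(u_i,2s)$.

To draw a *neighbor* of $x$, take a fresh $\mathcal P$, sample $x'$ from $m$ conditioned on the cell of $x$, and query its charge. The neighbor is *void* if the cell is not simple or the charge is zero.

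**Lemma 4.** *A neighbor can be drawn with $M+2$ conditional samples. Moreover, let $m(x)>0$, and let $\theta\in\Theta$ satisfy*
$$\theta\ge2d(x,y)\quad\text{and}\quad V(x,6\theta)\le\tfrac M2V(x,\theta). \tag{3}$$
*Let $G_{xy}$ be the event that $\mathcal P$ has scale $\theta$ and that $x,y$ share a simple cell. Then*
$$\ln\frac1{\Pr[G_{xy}]}\le\ln(2B)+\frac{2d(x,y)}\theta\ln\frac{V(x,4\theta)}{V(x,\theta/2)}.$$

**Particles.** A particle has a position $x$ and a nonzero charge $\xi$. It computes potentials $f_t\in[-1,1]$ and alarm bits $a_t$ by Algorithm 1. For two particles, with primes marking the second, define the violation and the weight by
$$v_t=\mathrm{sign}(f_t-f'_t)\cdot\mathbf 1\big[|f_t-f'_t|>d(x,x')+\varepsilon\big],$$
$$w_0=1,\qquad w_{t+1}=w_t\,B^{|v_t|}(2B)^{-a_t-a'_t}.$$
A void neighbor has weight zero. Every other neighbor runs Algorithm 1 with its own fresh randomness and is not affected by the particle that drew it.

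> **Algorithm 1:** PARTICLE$(x,\xi)$
>
> Set $f_0=0$. For $t=0,\dots,T-1$, execute round $t$:
>
> 1. Draw $HB^t$ independent neighbors of $x$, and discard the void ones.
> 2. For each neighbor and $j=0,\dots,t-1$, execute its round $j$ and then keep it with probability $w_{j+1}/(Bw_j)$. Stop simulating it as soon as it is dropped.
> 3. Let $N_t$ be the set of surviving neighbors, and put $g_t=\xi-\frac{B^3}H\sum_{N_t}v_t$.
> 4. Let $f_{t+1}$ be $f_t+\eta g_t$ clipped to $[-1,1]$, and let $a_t=\mathbf 1[\,|N_t|>2H\,]$.
>
> Return $\bar f=\frac1T\sum_{t<T}f_t$ and $\bar g=\frac1T\sum_{t<T}g_t$.

The average $\bar g$ is the charge that remains after transport. It defines a new charge oracle $\xi^+$. At $x$, query $\xi$ and return zero if the answer is zero. Otherwise run Algorithm 1, and return $\mathrm{sign}(\bar g)$ with probability $\min\{1,|\bar g|/A\}$ and zero otherwise. Let $\Phi=\mathbb E[\xi\bar f]$, where $x\sim m$ and zero charges contribute zero.

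**Lemma 5.** *After each round and each final rounding is modified on an event of probability $e^{-\Omega(L^2)}$, the following hold. One run of Algorithm 1 draws at most $n^{\gamma_0}$ neighbors in expectation, including recursive calls, and*
$$W(b_\xi-Ab_{\xi^+})+A\alpha_{\xi^+}\le\Phi+\varepsilon\alpha_\xi, \tag{4}$$
$$\Phi\le O\big(\mathrm{KR}_1(b_\xi)+\varepsilon\alpha_\xi+e^{-\sqrt L}\big). \tag{5}$$

Intuitively, one application of Lemma 5 cancels the mass that is cheap to cancel, and pays a constant times the optimum. Theorem 3 follows from a constant number of applications, with the penalty increased by a factor $B$ each time.

## 6 Removing the Additive Error

When the spread is large, most of the mass may cancel at tiny distances, and the additive error of Theorem 3 would dominate. Two lemmas let the parties skip these small scales. Call a vector *shared* if it is the difference of a vector known to Alice and a vector known to Bob. In both lemmas the metric is as in Theorem 2, with integer distances, and entries are dyadic rationals with polylog bits.

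The first lemma finds a nearly best approximation of a shared vector on a small set.

**Lemma 6.** *Let $b$ be shared, let $S\subseteq\mathcal X$ and $z_0\in S$ be public, and let $\zeta\ge1/\mathrm{polylog}$. Put $q=\min_\rho W(b-\rho)$, where $\rho$ ranges over vectors supported on $S$, and put $e=\zeta\,W(b-b(\mathcal X)\delta_{z_0})$. With $|S|\cdot\mathrm{polylog}$ bits, the parties can agree on a function $\widehat W$ such that, with probability $1-e^{-\Omega(L^2)}$, every $\rho$ supported on $S$ satisfies*
$$\widehat W(\rho)-e\le W(b-\rho)\le\widehat W(\rho)+2q+e .$$

The second lemma replaces $b$ by a vector of small total mass and supplies the oracles that Theorem 3 needs.

**Lemma 7.** *Fix $\delta\in(0,1)$ and let $J=\lceil2/\delta\rceil$. Let $b$ be shared with at most $3n$ support points. Let $\tau\in[1/\mathrm{polylog},\Delta]$ be a power of two, and let $\tau\le r\le\tau\cdot\mathrm{polylog}$. The parties can implicitly define a measure $m$ with at most $3n$ atoms and a vector $\rho$ with $|\rho|\le Jm$ such that, with probability at least $0.9$,*
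$$\mathrm{KR}_r(b-\rho)=O(\mathrm{KR}_\tau(b)),\qquad r\|m\|_1\le\mathrm{polylog}\cdot\mathrm{KR}_\tau(b).$$
*A conditional sample from $m$, or a factor-two estimate of $\|m\|_1$, costs polylog bits. Evaluating $\rho(x)/m(x)$ costs $n^\delta\,\mathrm{polylog}$ bits.*

**The protocol.** The parties sample a set $S$ of about $n^\delta$ support points. Near a point $x$, the scales fall into three ranges. Scales above $d(x,S)$ are handled by Lemma 6. Scales within a polylogarithmic factor below $d(x,S)$ are handled by Lemma 7 and Theorem 3. At the remaining scales the instance splits into pieces whose supports are smaller by a factor $n^\delta$, and the parties recurse on a few sampled pieces.

## 7 Conclusion

We showed that balanced and unbalanced OT can be estimated within a constant factor in an arbitrary metric, using $n^{1+\gamma}$ time up to a small additive error, or using $n^\gamma$ bits of communication. The logarithmic loss of tree approximations is therefore not inherent in either task. It remains open whether one absolute constant is attainable with $n^{o(1)}$ bits, and whether the additive error in Theorem 1 can be made polynomially small.

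## Appendix A. Proofs for the Local Algorithm

We call a probability *negligible* if it is $e^{-\Omega(L^2)}$.

**Proof of Lemma 4.** The first center $u$ in $\mathrm{Ball}(x,s)$ is a conditional sample from that ball, and it is independent of the centers before it. Only earlier centers in $\mathrm{Ball}(u,2s)$ affect its cell, and this ball contains $\mathrm{Ball}(x,s)$. We generate them by sampling from $\mathrm{Ball}(u,2s)$ until a sample lands in $\mathrm{Ball}(x,s)$. If the first $M$ samples all miss, the cell is not simple. Otherwise the cell is known explicitly, and one more sample gives $x'$.

For the second claim, put $h=d(x,y)$ and fix $s\in[\theta,2\theta]$. With probability $V(x,s-h)/V(x,s+h)$, the first center in $\mathrm{Ball}(x,s+h)$ lies in $\mathrm{Ball}(x,s-h)$. Its cell then contains $x$ and $y$. The number of earlier centers in $\mathrm{Ball}(x,3s)$ is independent of this event and has mean at most $V(x,6\theta)/V(x,\theta)\le M/2$. Hence the cell is simple with conditional probability at least $1/2$. Since $|\Theta|\le B$, Jensen's inequality gives
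$$\ln\frac1{\Pr[G_{xy}]}\le\ln(2B)+\frac1\theta\int_\theta^{2\theta}\ln\frac{V(x,s+h)}{V(x,s-h)}\,ds .$$
The integral equals $\int_{2\theta-h}^{2\theta+h}\ln V(x,s)\,ds-\int_{\theta-h}^{\theta+h}\ln V(x,s)\,ds$. This is at most $2h\ln\frac{V(x,4\theta)}{V(x,\theta/2)}$. ∎

**Proof of Lemma 5.** Write $\alpha=\alpha_\xi$. Unless stated otherwise, $\mathbb E$ refers to a particle at $x\sim m$ and a fresh neighbor of it, with zero charges contributing zero. The joint measure of a particle and a non-void neighbor is symmetric. Indeed, their positions are independent draws from a common cell, and their histories are generated independently by the same rule.

*Step 1: Loads.* Let $\ell_t$ be the expectation of $w_t$ over a fresh neighbor, given the history of the particle before round $t$. A neighbor survives round $t$ with probability $w_t/B^t$, so $|N_t|$ is binomial with mean $H\ell_t$.

We modify the algorithm by forcing $a_t=1$ when $\ell_t>4$ and $a_t=0$ when $\ell_t<1$. The modification is defined by induction on $t$ and applies to all particles. By the Chernoff bound, it changes $a_t$ with probability at most $e^{-H/3}$. If $a_t=1$ then $\ell_{t+1}\le\ell_t/2$, and otherwise $\ell_{t+1}\le B\ell_t\le4B$. Since $\ell_0\le1$, we always have
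$$\ell_t\le4B. \tag{6}$$

It follows that $\mathbb E[|\bar g|\mid x]\le A$. Also $|N_t|\le8BH$ for all $t$, and hence $|\bar g|\le A$, except with negligible probability. As $|\bar g|\le1+B^{T+3}\le n$ always holds, a negligible modification of the rounding makes $\Pr[\xi^+(x)=\pm1]$ exactly $\mathbb E[\max\{\pm\bar g,0\}\mid x]/A$.

*Step 2: Cost.* Let $c_t$ be the supremum, over histories, of the expected number of neighbors drawn during round $t$, including recursion. A neighbor executes its round $j$ with probability $\ell_j/B^j$. By (6),
$$c_t\le HB^t\Big(1+\sum_{j<t}4B^{1-j}c_j\Big).$$
Induction gives $c_t\le HB^t(1+4BH)^t\le HL^{3t}$. The total is at most $THL^{3T}\le n^{\gamma_0}$.

*Step 3: The flow.* For $f^*\in[-1,1]$, clipping gives
$$(f_{t+1}-f^*)^2\le(f_t-f^*)^2+2\eta g_t(f_t-f^*)+\eta^2g_t^2 .$$
Sum over $t$ with $f^*=\mathrm{sign}(\bar g)$ to obtain
$$|\bar g|\le\frac1T\sum_tg_tf_t+\frac1{2\eta T}+\frac\eta{2T}\sum_tg_t^2 .$$
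By (6), the conditional mean of $g_t^2$ is $O(B^8)$. The last two terms therefore contribute $O(\alpha B^4/\sqrt T)\le\varepsilon\alpha$ in expectation.

Define a nonnegative flow
$$F(y,y')=\frac{B^3}T\sum_t\mathbb E\big[w_t\mathbf 1[v_t=1,\ x=y,\ x'=y']\big].$$
Given the history, the mean of $g_t$ is $\xi$ minus $B^3$ times the mean of $w_tv_t$. By symmetry,
$$(b_\xi-Ab_{\xi^+})(y)=\sum_{y'}\big(F(y,y')-F(y',y)\big),$$
so $W(b_\xi-Ab_{\xi^+})\le\sum F(y,y')d(y,y')$. Symmetry also gives
$$\mathbb E[g_tf_t]=\mathbb E[\xi f_t]-B^3\,\mathbb E\big[w_t\mathbf 1[v_t=1](f_t-f'_t)\big].$$
When $v_t=1$ we have $f_t-f'_t>d(x,x')+\varepsilon$. Since $\mathbb E|\bar g|=A\alpha_{\xi^+}$, we conclude that
$$A\alpha_{\xi^+}+\sum_{y,y'}F(y,y')\big(d(y,y')+\varepsilon\big)\le\Phi+\varepsilon\alpha\le2\alpha. \tag{7}$$
This proves (4).

*Step 4: Alarms are rare.* By (7),
$$\sum_t\mathbb E[w_t|v_t|]=2T\|F\|_1/B^3\le4T\alpha/B^2.$$
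The update rule implies $w_{t+1}\le w_t-w_ta_t/2+Bw_t|v_t|$. Moreover, $\mathbb E[w_ta_t]=\mathbb E[\ell_ta_t]\ge\mathbb Ea_t$, because an alarm requires $\ell_t\ge1$. Put $p=\sum_ta_t$. Summing over $t$ yields
$$\mathbb Ep\le2\alpha+8T\alpha/B\le10\varepsilon T\alpha. \tag{8}$$

*Step 5: Reduction to single scales.* Let $\mu(x)=m(x)\Pr[\xi(x)=1]$ and $\nu(x)=m(x)\Pr[\xi(x)=-1]$. Let $\pi$ be optimal in (1) for these measures and $\lambda\equiv1$. Then
$$\mathrm{KR}_1(b_\xi)=\sum\pi(x,y)d(x,y)+\alpha-2\|\pi\|_1 .$$
For a pair $(x,y)$ of $\pi$, run independent particles at $x$ and $y$ with charges $+1$ and $-1$. Let $D_{xy}\in[0,2]$ be the absolute difference of their potentials in a uniformly random round. Since $|\bar f|\le1$,
$$\Phi\le\sum\pi(x,y)\,\mathbb ED_{xy}+\alpha-2\|\pi\|_1. \tag{9}$$
Pairs with $m(x)<n^{-2}$ contribute at most $2/n$ to the sum, and we ignore them from now on.

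Call $\theta\in\Theta$ *usable* for $(x,y)$ if (3) holds. The product of $V(x,8\theta)/V(x,\theta)$ over $\Theta$ is at most $m(x)^{-3}\le n^6$. Hence at most $k=\lceil7/\gamma_0\rceil$ scales fail the second condition in (3).

If $D_{xy}>0$, consider the $k+1$ largest powers of two strictly below $D_{xy}/10$. Either the smallest is below $\max\{2d(x,y),\varepsilon\}$, or one of them is usable. In both cases,
$$D_{xy}\le 40\cdot2^k\Big(d(x,y)+\varepsilon+\sum_{\theta\text{ usable}}\theta\,\mathbf 1[D_{xy}>10\theta]\Big). \tag{10}$$

*Step 6: Few violations at each scale.* Fix $\theta$. Let $\pi_\theta$ be the restriction of $\pi$ to the pairs for which $\theta$ is usable, and assume that its mass $\kappa$ is positive. We compare two experiments.

In the *reference experiment*, draw $\mathcal P$, pick a cell $C$ with probability $m(C)$, and draw two independent positions from $m$ conditioned on $C$, together with their charges and histories. Set $w_T=0$ if $C$ is not simple or a charge is zero. By (6), the mean of $w_T$ is at most $4B$.

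In the *test experiment*, draw $(x,y)\sim\pi_\theta/\kappa$ and then $\mathcal P$ conditioned on $G_{xy}$. Let $C$ be the common cell. Let $x'$ be a conditionally independent copy of $x$ given $(\mathcal P,C)$. Run independent particles at $x,y,x'$ with charges $+1,-1,+1$. Put
$$I=\ln\frac1\kappa+\frac1\kappa\sum\pi_\theta(x,y)\ln\frac1{\Pr[G_{xy}]} .$$

The marginals of $\pi_\theta$ are at most $\mu$ and $\nu$. By the chain rule and convexity of relative entropy, the law of $(x,+1,\mathcal P)$ has relative entropy at most $I$ with respect to the reference law of one position, its charge, and $\mathcal P$. The same holds for $(y,-1,\mathcal P)$. The cell $C$ is determined by either triple. By the chain rule again, the conditional relative entropy of $(x',+1)$ given $(\mathcal P,C)$ is at most $I$. Histories have the same conditional laws in both experiments. Thus each of the particle pairs $(x,x')$ and $(y,x')$, together with $\mathcal P$, has relative entropy at most $2I$ with respect to the reference experiment.

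Jensen's inequality gives $\mathbb E_Q\ln w\le\mathrm{KL}(Q\,\|\,Q_0)+\ln\mathbb E_{Q_0}w$ for any laws $Q,Q_0$ and any $w\ge0$. For both pairs, therefore,
$$\mathbb E_{\rm test}\Big[\ln B\sum_t|v_t|-(p+p')\ln(2B)\Big]\le2I+\ln(4B). \tag{11}$$

The cell $C$ has diameter at most $4\theta$, and $\varepsilon\le\theta$. If the potentials at $x$ and $y$ differ by more than $10\theta$, one of the two pairs is therefore violated. Each of the three particles satisfies $\kappa\,\mathbb E_{\rm test}\,p\le\mathbb Ep$, by the bounds on the marginals and because $x'$ has the law of $x$. Adding (11) for the two pairs gives
$$T\ln B\sum\pi_\theta(x,y)\Pr[D_{xy}>10\theta]\le4\kappa I+2\kappa\ln(4B)+4\ln(2B)\,\mathbb Ep .$$
We have $\kappa\le\alpha$ and $\kappa\ln(1/\kappa)\le\kappa\sqrt L+e^{-\sqrt L}$. Lemma 4, inequality (8), and $T\ln B=\Omega(L)$ now imply
$$\sum\pi_\theta(x,y)\Pr[D_{xy}>10\theta]\le O\Big(\varepsilon\alpha+e^{-\sqrt L}+\frac1L\sum\pi_\theta(x,y)\frac{d(x,y)}\theta\ln\frac{V(x,4\theta)}{V(x,\theta/2)}\Big).$$

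Multiply by $\theta$ and sum over $\Theta$. The scales sum to at most $2$. For each $x$, the logarithms telescope to at most $3\ln(1/m(x))\le6L$. The total is thus
$$O\Big(\varepsilon\alpha+e^{-\sqrt L}+\sum\pi(x,y)d(x,y)\Big).$$
Together with (9) and (10), this proves (5). ∎

**Proof of Theorem 3.** Let $k=12\lceil c+1\rceil$ and $\gamma_0=\gamma/(k+2)$, so that $\varepsilon^k\le L^{-c-1}$. Put $\xi_0=\xi$ and $R_i=r\varepsilon^{k-1-i}$. For $0\le i<k$, apply Lemma 5 to $\xi_i$ in the metric $d/R_i$, obtaining $\Phi_i$ and $\xi_{i+1}=\xi_i^+$. Define
$$b_i=A^ib_{\xi_i},\qquad \alpha_i=A^i\alpha_{\xi_i},\qquad S_i=R_i(A^i\Phi_i+\varepsilon\alpha_i).$$
By (4), $W(b_i-b_{i+1})+R_i\alpha_{i+1}\le S_i$. As $\|b_k\|_1\le\alpha_k$ and $R_{k-1}=r$,
$$\mathrm{KR}_r(b_0)\le\sum_{i<k}W(b_i-b_{i+1})+r\alpha_k\le\sum_{i<k}S_i .$$

For the other direction, note that $\mathrm{KR}_{R_i}(b_i)\le\mathrm{KR}_r(b_0)+\sum_{j<i}S_j$. Also $\varepsilon R_i\alpha_i=R_{i-1}\alpha_i\le S_{i-1}$ for $i\ge1$, and $\varepsilon R_0\alpha_0\le r\varepsilon^k$. Since $A^ke^{-\sqrt L}\le L^{-c-1}$, inequality (5) gives
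$$S_i\le O\Big(\mathrm{KR}_r(b_0)+\sum_{j<i}S_j+rL^{-c-1}\Big).$$
As $k$ is constant, $\sum_iS_i=O(\mathrm{KR}_r(b_0)+rL^{-c-1})$.

Each $S_i$ is the mean of $R_iA^i(\xi_i\bar f+\varepsilon|\xi_i|)$, which is bounded by $r\cdot\mathrm{polylog}$. Polylogarithmically many runs therefore estimate $\sum_iS_i$ within $rL^{-c-1}$ with probability $0.9$. Adding $rL^{-c-1}$ to the estimate gives the required $Z$.

Each level of oracles multiplies the expected number of calls by $O(n^{\gamma_0})$, and each neighbor takes $O(M+T)$ operations. The expected total is $n^{(k+1)\gamma_0}\,\mathrm{polylog}$. Couple the actual algorithm with the modified one. By a union bound over the steps of the modified algorithm, they agree except with negligible probability. Finally, abort any attempt that exceeds ten times the bound on the expected cost, and take the median of $O(L)$ attempts. ∎

**Proof of Theorem 1.** Use (2), and assume $\hat b\ne0$. A 1-Lipschitz function that vanishes at $\star$ is bounded by $r=\lambda_{\max}$, so $\mathrm{GKR}(\mu,\nu)=\mathrm{KR}_r(\hat b)$ in the metric $\hat d$. Apply Theorem 3 with parameters $\gamma/2$ and $c+1$, with $m=|\hat b|/\|\hat b\|_1$ and $\xi=\mathrm{sign}(\hat b)$. Multiply its output by $\|\hat b\|_1\le2\|\mu-\nu\|_1$. A conditional sample is obtained by testing every point against every ball in its description, which takes $O(n^{1+\gamma/2})$ time. ∎

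## Appendix B. Proofs for the Protocol

**Sketching primitives.** Public linear maps take shared vectors to shared vectors. All shared vectors below have $\exp(\mathrm{polylog})$ coordinates and dyadic entries with polylog bits. For such a vector $a$, polylog bits suffice for each of the following tasks:

- reading a coordinate;
- estimating $\|a\|_1$ within a factor $1+1/\mathrm{polylog}$ [19];
- sampling an index $i$ with probability $|a_i|/\|a\|_1$ [22];
- sampling a uniform index from the support, or detecting that $a=0$ [23].

The cited results are turnstile streaming algorithms, so Alice processes her vector and sends the state to Bob. Repetition and padding the dimension make their failure probabilities and total variation errors negligible. We treat them as exact.

**Random hierarchies.** For every $D>0$ there is a random partition of $\mathcal X$ into sets of diameter at most $D$ that separates $x$ and $y$ with probability $O(\log|\mathcal X|)\,d(x,y)/D$ [7]. Draw one independently for each power of two $D$, using the trivial partition for $D\ge\Delta$. The *$D$-cells* are the classes of the common refinement of the partitions at scales at least $D$. They are singletons for $D<1$. Fix a point $x_C$ in every cell $C$.

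There is a power of two $\beta$, with $2\le\beta\le\mathrm{polylog}$, such that $x$ and $y$ lie in different $D$-cells with probability at most $\beta d(x,y)/D$. Deleting the separated pairs from an optimal solution of (1) shows that
$$\mathrm{KR}_\tau(b)\le\sum_C\mathrm{KR}_\tau(b|_C),\qquad \mathbb E\sum_C\mathrm{KR}_\tau(b|_C)\le\Big(1+\frac{2\beta\tau}D\Big)\mathrm{KR}_\tau(b), \tag{12}$$
where $C$ ranges over the $D$-cells. By independence, (12) also holds conditionally on the partitions at scales at least $D'>D$, when $b$ is supported in one $D'$-cell.

For a $\sigma$-cell $C$, define
$$u(C)=\sum_D\ \sum_{D\text{-cells }C'\subseteq C}2D\,|b(C')|,$$
where $D$ ranges over the powers of two in $[\min\{\sigma,1/2\},\sigma]$. Telescoping from the singletons upward gives
$$\langle b|_C,f\rangle=b(C)f(x_C)+\sum_{C'\text{ below }C}b(C')\big(f(x_{C'})-f(x_{\mathrm{parent}(C')})\big). \tag{13}$$
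Consequently,
$$|\langle b|_C,f\rangle|\le u(C)\max\{|f(x_C)|/\sigma,\ \mathrm{Lip}(f|_C)\}. \tag{14}$$
Since $D|b(C')|\le\mathrm{KR}_D(b|_{C'})$, inequality (12) implies
$$\mathbb E\sum_Cu(C)\le\mathrm{polylog}\cdot\mathrm{KR}_\sigma(b). \tag{15}$$
The sum of $u(C)$ over any public family of cells is the $\ell_1$ norm of a shared vector. The parties can therefore estimate it, and sample a cell of the family in proportion to $u(C)$.

**Proof of Lemma 6.** For a 1-Lipschitz $\phi$ on $S$, let $\tilde\phi(x)=\min_{z\in S}(\phi(z)+d(x,z))$, which is a 1-Lipschitz extension of $\phi$. Put $b_0=b-b(\mathcal X)\delta_{z_0}$. Then
$$\langle b,\tilde\phi\rangle=b(\mathcal X)\phi(z_0)+\langle b_0,\tilde\phi\rangle,$$
and the parties can compute $b(\mathcal X)$ exactly.

Apply (13) to $b_0$ and the top cell $\mathcal X$. By (15), keeping the best of $H$ independent hierarchies ensures $u(\mathcal X)\le\mathrm{polylog}\cdot W(b_0)$, except with negligible probability. Sample a scale $D$ and a $D$-cell $C$ with probability $2D|b_0(C)|/u(\mathcal X)$. The variable
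$$\mathrm{sign}(b_0(C))\,\frac{\tilde\phi(x_C)-\tilde\phi(x_{\mathrm{parent}(C)})}{2D}\in[-1,1]$$
has mean $\langle b_0,\tilde\phi\rangle/u(\mathcal X)$. It is unchanged when a constant is added to $\phi$, and it is 2-Lipschitz in $\phi$ for the supremum norm.

The functions $\phi$ with $\phi(z_0)=0$ have a $(1/\mathrm{polylog})$-net of size $\exp(|S|\,\mathrm{polylog})$. By Hoeffding's inequality, $|S|\,\mathrm{polylog}$ samples and an estimate of $u(\mathcal X)$ give numbers $G(\phi)$ with $|G(\phi)-\langle b,\tilde\phi\rangle|\le e$ for all $\phi$ simultaneously.

Define $\widehat W(\rho)=\sup_\phi(G(\phi)-\langle\rho,\phi\rangle)$. The first inequality of the lemma is immediate. For the second, let $f$ be 1-Lipschitz and put $\phi=f|_S$. The function $f-\tilde\phi$ is 2-Lipschitz and vanishes on $S$, so $\langle b,f-\tilde\phi\rangle\le2q$. Hence
$$\langle b-\rho,f\rangle\le2q+\langle b,\tilde\phi\rangle-\langle\rho,\phi\rangle\le2q+e+\widehat W(\rho).\qquad∎$$

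**Proof of Lemma 7.** Draw a hierarchy. Put $\tau_j=\tau\beta^{1-j}$ for $0\le j\le J$, $\sigma=\tau_J/2$, and $k=\lceil n^\delta L^2\rceil$. Define $m(x_C)=u(C)/\sigma$ for the $\sigma$-cells $C$, and $m=0$ elsewhere. Then $m$ has at most $3n$ atoms, and it can be sampled and estimated as claimed. Since $r/\sigma\le\mathrm{polylog}$, inequality (15) gives the bound on $r\|m\|_1$ with probability $0.96$.

*Step 1: Splitting $b$ into pieces.* Let $b^1=b$. For $j=1,\dots,J$ and every $\tau_{j-1}$-cell $P$ with $b^j|_P\ne0$, let $S_P$ consist of $k$ uniform samples from the support of $b^j|_P$. Let $\chi_P(x)$ be $2-d(x,S_P)/\tau_j$ clipped to $[0,1]$, and put
$$b_P=\chi_P\,b^j|_P,\qquad b^{j+1}|_P=(1-\chi_P)\,b^j|_P .$$
On the remaining cells, $b^{j+1}$ is zero.

The vector $b^{j+1}$ vanishes on every $\tau_j$-cell in $P$ that meets $S_P$. Except with negligible probability, this includes all $\tau_j$-cells that contain more than an $n^{-\delta}$ fraction of the support of $b^j|_P$. Thus each $\tau_j$-cell contains at most $3n^{1-j\delta}$ support points of $b^{j+1}$. It follows that $b^{J+1}=0$ and $b=\sum_{j,P}b_P$.

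Multiplication by a $(1/\tau_j)$-Lipschitz function with values in $[0,1]$ at most doubles $\mathrm{KR}_{\tau_j}$. Combining this with the conditional form of (12), induction gives
$$\mathbb E\sum_P\mathrm{KR}_{\tau_j}(b_P)\le6^j\,\mathrm{KR}_\tau(b).$$
Hence, with probability $0.96$,
$$\sum_{j,P}\mathrm{KR}_{\tau_j}(b_P)=O(\mathrm{KR}_\tau(b)). \tag{16}$$

*Step 2: Each piece has a good approximation bounded by $m$.* Fix a piece $b_P$ and write $t=\tau_j$. Let $Y$ consist of the points $x_C$ within distance $3t$ of $S_P$, where $C$ ranges over the $\sigma$-cells in $P$. By the minimax theorem,
$$\min_{|\rho'|\le m|_Y}\big(W(b_P-\rho')+t\|\rho'\|_1\big)=\sup_{\mathrm{Lip}(f)\le1}\Big(\langle b_P,f\rangle-\sum_{x\in Y}m(x)\max\{|f(x)|-t,0\}\Big). \tag{17}$$
We claim that this value is at most $4\,\mathrm{KR}_t(b_P)$.

Write $f=f'+f''$, where $f'$ is $f$ clipped to $[-4t,4t]$. Both parts are 1-Lipschitz, and $\langle b_P,f'\rangle\le4\,\mathrm{KR}_t(b_P)$. We have $b_P=g\,b|_P$, where $g$ is a product of cutoff functions. Thus $0\le g\le1$ and $\mathrm{Lip}(g)\le\sum_{i=1}^J1/\tau_i\le1/\sigma$.

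Consider a $\sigma$-cell $C\subseteq P$ on which $gf''$ is not identically zero. Then $x_C\in Y$ and $|f(x_C)|\ge3t$. By (14),
$$|\langle b|_C,gf''\rangle|\le m(x_C)\big(|f''(x_C)|+2\sigma\big)\le m(x_C)\big(|f(x_C)|-t\big).$$
Summing over these cells proves the claim.

Partition $Y$ into sets $Y_z$ according to the nearest point $z\in S_P$, and move the minimizer in (17) to $S_P$. This gives a vector $\rho^*$ on $S_P$ with
$$|\rho^*(z)|\le m(Y_z),\qquad W(b_P-\rho^*)+t\|\rho^*\|_1\le16\,\mathrm{KR}_t(b_P).$$

*Step 3: Finding the approximation.* The parties compute numbers $m_z$ with $m(Y_z)\le m_z\le(1+\sigma/r)\,m(Y_z)$. They apply Lemma 6 to $b_P$ and $S_P$ with $\zeta=1/\beta$. As $P$ has diameter at most $\beta t$, we have $e\le\mathrm{KR}_t(b_P)$. Step 2 gives $q\le16\,\mathrm{KR}_t(b_P)$.

Let $\hat\rho$ minimize $\widehat W(\hat\rho)+t\|\hat\rho\|_1$ subject to $|\hat\rho(z)|\le m_z$. Since $\rho^*$ is feasible, Lemma 6 yields
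$$W(b_P-\hat\rho)+t\|\hat\rho\|_1\le50\,\mathrm{KR}_t(b_P).$$
Define $\rho_P=\sum_z(\hat\rho(z)/m_z)\,m|_{Y_z}$, omitting terms with $m_z=0$. Then $|\rho_P|\le m|_P$. Passing from $\hat\rho$ to $\rho_P$ moves mass by at most $3t$ and discards at most a $\sigma/r$ fraction of it. Therefore
$$\mathrm{KR}_r(b_P-\rho_P)\le W(b_P-\hat\rho)+4t\|\hat\rho\|_1\le200\,\mathrm{KR}_t(b_P).$$

Put $\rho=\sum_{j,P}\rho_P$. Then $|\rho|\le Jm$, and (16) bounds $\mathrm{KR}_r(b-\rho)$.

The randomness for all cells is fixed in advance, so $\rho$ is one fixed vector. To evaluate $\rho(x)/m(x)$, the parties carry out Steps 1 and 3 only for the $J$ cells that contain $x$. This costs $k\cdot\mathrm{polylog}$ bits. ∎

**Proof of Theorem 2.** By (2), it suffices to estimate $W(b)$ for a shared $b$ with $b(\mathcal X)=0$ and at most $s=3n$ support points. Round all distances up to integers, which preserves the triangle inequality and loses at most a factor two. Put $\delta=\gamma/3$. We write $a\asymp a'$ when $a$ and $a'$ agree up to constant factors.

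Let $S$ consist of $\lceil n^\delta L^2\rceil$ uniform samples from the support of $b$. The next two statements fail only with negligible probability. If $s\le n^\delta$, then $S$ is the whole support, and the parties read $b$ and finish. Otherwise, $S$ meets every ball that is centered at a support point and contains more than $sn^{-\delta}$ support points.

*Large scales.* Apply Lemma 6 with $\zeta=1/4$, and let $\rho_0$ minimize $\widehat W$. Then $W(b-\rho_0)\le3q+W(b)/2$ and $q\le W(b)$. It follows that
$$W(b)\le2W(\rho_0)+6q,\qquad W(\rho_0)\le5W(b).$$
Both parties know $W(\rho_0)$.

Let $\varphi$ be the piecewise linear function through $(1/2,0)$, $(1,1)$, and $(2,0)$ that vanishes outside $[1/2,2]$. For the powers of two $r\in[1,2\Delta]$, put $\psi_r(x)=\varphi(d(x,S)/r)$ and $b_r=\psi_rb$. The functions $\psi_r$ sum to one outside $S$.

By duality, $q$ is the maximum of $\langle b,f\rangle$ over 1-Lipschitz $f$ that vanish on $S$. Such an $f$ is bounded by $2r$ on the support of $\psi_r$, so $q\le2\sum_r\mathrm{KR}_r(b_r)$.

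Conversely, let $f_r$ attain $\mathrm{KR}_r(b_r)$. Each $\psi_rf_r$ is 3-Lipschitz, and at most two of these functions are nonzero at any point. Their sum is thus 12-Lipschitz, and $\sum_r\mathrm{KR}_r(b_r)\le12W(b)$. Altogether,
$$W(b)\asymp W(\rho_0)+\sum_r\mathrm{KR}_r(b_r). \tag{18}$$
It remains to estimate each nonzero term of the sum.

*Intermediate scales.* Fix $r$ and put $\tau=r/(4\beta)$. Apply Lemma 7 to $b_r$. Randomly rounding $\rho(x)/(Jm(x))$ to $\{-1,0,1\}$ gives a charge oracle for the probability measure $m/\|m\|_1$.

Run Theorem 3 with exponent $\delta$ and a sufficiently large constant in place of $c$. Multiply the output by $J$ and by the estimate of $\|m\|_1$, and call the result $Z_r$. The bound on $r\|m\|_1$ makes the additive error at most $\mathrm{KR}_\tau(b_r)$. Since $\mathrm{KR}_r(b_r-\rho)=O(\mathrm{KR}_\tau(b_r))$ and $\mathrm{KR}_\tau\le\mathrm{KR}_r$,
$$\mathrm{KR}_r(b_r)\asymp Z_r+\mathrm{KR}_\tau(b_r). \tag{19}$$
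This step costs $n^{2\delta}\,\mathrm{polylog}$ bits.

*Small scales.* Draw a fresh hierarchy. For each $(r/4)$-cell $P$, let $K_P=\mathrm{KR}_\tau(b_r|_P)$. Let $U_P$ be the sum of $u(C)$, defined for $b_r$, over the $\tau$-cells $C\subseteq P$. By (14), $K_P\le U_P$. By (12) and (15), with probability $0.9$,
$$\sum_PK_P\asymp\mathrm{KR}_\tau(b_r),\qquad \sum_PU_P\le\mathrm{polylog}\cdot\sum_PK_P .$$
If $P$ is sampled in proportion to $U_P$, then $K_P/U_P$ lies in $[0,1]$ and has mean at least $1/\mathrm{polylog}$. So polylogarithmically many samples estimate $\sum_PK_P$ within a constant factor, given constant-factor estimates of the sampled $K_P$ and $U_P$ and of $\sum_PU_P$.

Only $K_P$ needs recursion. A sampled cell contains a support point $x$ with $d(x,S)>r/2$. It therefore lies in $\mathrm{Ball}(x,r/4)$, which misses $S$ and contains at most $sn^{-\delta}$ support points. By (2) with $\lambda\equiv\tau$, the number $K_P$ is the $W$-norm of a shared vector with at most $sn^{-\delta}+1\le2sn^{-\delta}$ support points. The new metric has one more point. Its distances are again integers at most $\Delta$, after rescaling if $\tau<1$.

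*Total cost.* The resulting estimate of (19) is correct with probability above $2/3$. We take the median of $H$ repetitions, which makes the failure probability negligible, and substitute into (18).

The recursion has depth $O(1/\delta)$ and polylogarithmic branching, and each level loses a constant factor. The total communication is $n^{2\delta}\,\mathrm{polylog}=O(n^\gamma)$. Multiplying the final estimate by a constant gives the stated one-sided bounds. ∎
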